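# Beyond Collisions: The Von Neumann Entropy Determines the Spectral Distribution of Almost Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-based structural encodings replace the Laplacian spectrum of a graph, or of a node's context, by a single number. This compression can lose information, since graphs with different spectra may have the same von Neumann entropy. We prove that for almost every graph it loses nothing. For all but an $\exp(-n^{c})$ fraction of graphs $G$ on $n$ nodes, every graph on at most $n$ nodes with the same entropy as $G$ has the same normalized nonzero Laplacian spectrum. The corresponding statement holds simultaneously for all node contexts of a random graph. The proof is unconditional. It converts equality of entropies into an algebraic identity through Baker's theorem, and then isolates the eigenvalues two at a time through ramification at the prime 2. We also show that the entropy of every graph determines the splitting field of its Laplacian polynomial, and that in the worst case $2^{n-o(n)}$ different spectra share one entropy.

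## 1 Introduction

The von Neumann entropy of a graph is the Shannon entropy of its Laplacian eigenvalues, normalized to sum to one [3]. It is a standard scalar descriptor in network science and pattern recognition. Recently, Qian et al. [17] introduced the encoding EntSE, which gives each node the entropy of its $k$-hop context. They ask whether one scalar can stand in for the whole eigenvalue distribution. As evidence, they count *collisions*, i.e., pairs of contexts with equal entropy and different distributions. On real datasets, the observed rates range from about $2\times10^{-7}$ to $8\times10^{-2}$.

A low collision rate only says that two sampled graphs rarely collide. Losslessness is much stronger: a typical graph must collide with *no* graph of its size, however carefully that graph is constructed. There are about $2^{n^2/2}$ competitors, and the level sets of entropy are hypersurfaces in the probability simplex. What can separate the competitors is the arithmetic of their eigenvalues.

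We prove losslessness in this strong sense. Our contributions are the following.

- **Lossless Compression:** The entropy of almost every graph determines its spectral distribution among all graphs of at most its size, and even among all rational density matrices of that rank (Theorem 4.1).
- **Guarantees for Node Contexts:** With high probability, the same holds for every context of a random graph (Corollary 4.2).
- **Arithmetic of Random Laplacians:** Nearly all eigenvalues of a random Laplacian form 2-adic conjugate pairs, and any four of the associated quadratic characters are independent (Theorem 4.7). This is the main new tool.
- **Worst-Case Behavior:** Entropy always determines the splitting field (Proposition 4.4), but collision classes can be exponentially large (Proposition 4.9).

## 2 Related Works

**Graphs with Equal Entropy.** Passerini and Severini [16] posed the problem of describing graphs with equal entropy. De Beaudrap et al. [7] found non-cospectral examples, such as a pair with spectral distributions $(3,3,3,3,6,8,8)/34$ and $(2,2,4,6,6,6,8)/34$. Further examples appear in [6]. We know of no earlier result that recovers the spectrum of a typical graph from its entropy.

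**Transcendence and Expressive Power.** The Lindemann–Weierstrass theorem has been used to show that scalar features built from exponentials lose no information [2, 4], and related questions lead to Schanuel's conjecture [12]. Those arguments use the linear independence of distinct exponentials. Logarithms satisfy many relations, so transcendence alone cannot exclude entropy collisions. The tensor form of entropy that we use is familiar from Cathelineau's work on the infinitesimal dilogarithm [5].

**Arithmetic of Random Matrices.** Ferber et al. [9] proved that the characteristic polynomial of a random symmetric sign matrix is typically irreducible, assuming the extended Riemann hypothesis. Our proof does not need irreducibility. Xiang [20] proved that almost all graphs are determined by their generalized adjacency spectrum, which concerns the complementary step from a spectrum to a graph. That paper also excludes low-degree factors for random Seidel matrices. Our Theorem 4.8 is a Laplacian analogue, and it likewise uses Chebyshev's method to find a suitable prime. Counting kernel vectors modulo a prime follows the idea of Ferber [8], and ranks of random Laplacians modulo primes were studied by Nguyen and Wood [15]. Uniformity modulo 2 combined with a congruence modulo 4 also drives Kogler's work on random polynomials [11]. The reflections in Appendix B are a 2-adic relative of Godsil–McKay switching [10].

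## 3 Preliminary Concepts

**Notations.** Graphs are simple, $L$ denotes the combinatorial Laplacian, and $G(n,1/2)$ is the uniformly random graph on $n$ labelled nodes. We write $\mathbf 1$ for the all-ones vector and $\mathrm{Gal}=\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$. Throughout, $n$ is sufficiently large, implied constants are absolute, and
$$t=\lceil n^{1/300}\rceil,\qquad r=t^4,\qquad D=\lfloor n^{1/50}\rfloor .$$
In particular, $r=o(D)$.

**Spectral Distributions.** A *distribution* $\mathbf p$ is a finite multiset of positive reals, called atoms, with sum 1. Its entropy is $\mathcal H(\mathbf p)=-\sum_i p_i\log p_i$. We call $\mathbf p$ *Galois-stable* if its atoms are algebraic and every element of $\mathrm{Gal}$ preserves the multiset. The nonzero eigenvalues of any rational positive semidefinite matrix of trace 1 form such a distribution. For a graph $G$ with at least one edge, $\mathbf p(G)$ is the distribution obtained from $L/\operatorname{tr}L$, and $\mathcal H_{\mathrm{VN}}(G)=\mathcal H(\mathbf p(G))$.

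**Node Contexts.** The context $S_u^k$ is the subgraph induced by the nodes within distance $k$ of $u$. Its EntSE value is $\mathcal H_{\mathrm{VN}}(S_u^k)$. The *cone* $\widehat G$ is obtained by joining a new node to every node of $G$, so $S_u^1$ is the cone over the neighborhood of $u$. If $G$ has Laplacian spectrum $0,\lambda_2,\dots,\lambda_n$, then $\widehat G$ has spectrum $0,\lambda_2+1,\dots,\lambda_n+1,n+1$.

**Baker's Theorem.** Let $\mathcal L$ be the $\mathbb Q$-vector space of real logarithms of positive algebraic numbers. Baker's theorem [1, Theorem 2.1] says that $\mathbb Q$-linearly independent elements of $\mathcal L$ are linearly independent over $\overline{\mathbb Q}$. Equivalently, the multiplication map $\overline{\mathbb Q}\otimes_{\mathbb Q}\mathcal L\to\mathbb C$ is injective.

## 4 Lossless Compression via Transcendence and Ramification

We first state the main theorem. We then give a deterministic criterion for the absence of collisions, and show that random graphs satisfy it.

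### 4.1 Main Result: Entropy Determines the Distribution

**Theorem 4.1.** *Let $G\sim G(n,1/2)$. With probability at least $1-\exp(-n^{1/400})$, the following holds for both $G^*=G$ and $G^*=\widehat G$. If $\mathbf q$ is a Galois-stable distribution with at most $n+n^{1/75}$ atoms and $\mathcal H(\mathbf q)=\mathcal H_{\mathrm{VN}}(G^*)$, then $\mathbf q=\mathbf p(G^*)$.*

*In particular, for every graph $G'$ with at most $n+n^{1/75}$ nodes,*
$$\mathcal H_{\mathrm{VN}}(G')=\mathcal H_{\mathrm{VN}}(G)\quad\Longleftrightarrow\quad\mathbf p(G')=\mathbf p(G).$$

**Corollary 4.2.** *With probability at least $1-\exp(-n^{1/500})$, no context $S_u^k$ of $G(n,1/2)$, for any node $u$ and any $k\ge1$, collides with any graph having at most as many nodes as $S_u^k$.*

*Proof.* Except with probability $e^{-\Omega(n)}$, all degrees are at least $n/3$ and $S_u^k=G$ for all $k\ge2$. Conditional on the $d$ neighbors of $u$, the context $S_u^1$ is a cone over $G(d,1/2)$. Apply Theorem 4.1 and a union bound. ∎

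Applying this to the larger context of each pair, we see that a dataset of up to $\exp(n^{1/600})$ uniformly random graphs, each with at least $n$ nodes, has no collisions at all with high probability.

Since $\operatorname{tr}L$ is twice the number of edges, Theorem 4.1 also gives the following.

**Corollary 4.3.** *Almost every graph has its Laplacian spectrum determined by its number of nodes, its number of edges and its entropy. Hence almost all graphs are determined up to isomorphism by their Laplacian spectrum if and only if almost all are determined by these three numbers.*

### 4.2 Arithmetic Foundations: The Entropy Tensor

For a Galois-stable distribution $\mathbf p$, define
$$T(\mathbf p)=\sum_i p_i\otimes\log p_i\ \in\ \overline{\mathbb Q}\otimes_{\mathbb Q}\mathcal L .$$

**Proposition 4.4.** *Galois-stable distributions $\mathbf p,\mathbf q$ have equal entropy if and only if $T(\mathbf p)=T(\mathbf q)$. In that case their atoms generate the same field. Thus any two graphs with equal entropy have Laplacian polynomials with the same splitting field.*

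*Proof.* The first claim is Baker's theorem. For $\sigma\in\mathrm{Gal}$, apply $\sigma\otimes1$ and multiply out, obtaining
$$\sum_i\sigma(p_i)\log p_i=\sum_j\sigma(q_j)\log q_j .$$
By Gibbs' inequality, the left side equals $-\mathcal H(\mathbf p)$ exactly when $\sigma$ fixes every $p_i$. The same holds for $\mathbf q$. Hence the two fields are fixed by the same automorphisms. ∎

### 4.3 Deterministic Criterion: Rigidity from Quadratic Pairs

The tensor $T(\mathbf p)$ mixes all the atoms. We separate them by projecting onto characters of a subgroup of $\mathrm{Gal}$.

**Definition 4.5.** A multiset $\Lambda$ of $n-1$ real algebraic integers, preserved by $\mathrm{Gal}$, is *well paired* if it has the following properties.

- **(P1)** Every $\lambda\in\Lambda$ satisfies $|\lambda-n/2|\le2\sqrt{nr}$.
- **(P2)** Every $\lambda\in\Lambda$ has degree greater than $D$ over $\mathbb Q$.
- **(P3)** For some subgroup $\Gamma\le\mathrm{Gal}$, all but at most $3r$ members of $\Lambda$ split into $\Gamma$-orbits $\{\lambda_i,\lambda_i'\}$ of size two. Let $\chi_i:\Gamma\to\{\pm1\}$ record whether the $i$-th pair is swapped. No product of one, two, three or four of the $\chi_i$, with distinct indices, is trivial.

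**Theorem 4.6.** *Let $\Lambda$ be well paired, and let $\mathbf p$ be the normalization to sum 1 of either $\Lambda$ or $\Lambda\cup\{n+1\}$. Then $\mathbf p$ is the only Galois-stable distribution with at most $n+r$ atoms and entropy $\mathcal H(\mathbf p)$.*

The proof is in Appendix A. A competitor must reproduce about $n/2$ characters with about $n$ atoms, so nearly all of its orbits have size two or four. Most characters then give an equality between two pure tensors. A norm estimate shows that the rational scaling factor in this equality is $\pm1$.

### 4.4 Random Graphs: Verifying the Criterion

**Theorem 4.7.** *With probability at least $1-n^{O(1)}2^{-t}$, the Laplacian eigenvalues $\lambda_2,\dots,\lambda_n$ of $G(n,1/2)$ satisfy (P3), with $\Gamma$ an inertia group at the prime 2.*

**Theorem 4.8.** *With probability at least $1-3n^{-D^2}$, the Laplacian eigenvalues $\lambda_2,\dots,\lambda_n$ of $G(n,1/2)$ satisfy (P2).*

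The proofs are in Appendices B and C.

*Proof of Theorem 4.1.* For independent uniform signs $\epsilon_e$ and symmetric $n\times n$ matrices $A_e$, Tropp's inequality [19] states that
$$\Pr\Big(\big\|\sum_e\epsilon_eA_e\big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\|\sum_eA_e^2\|}\Big).$$
The matrix $L-\mathbb EL$ has this form with $A_{ij}=\frac12(e_i-e_j)(e_i-e_j)^\top$, and $\|\sum A_{ij}^2\|=n/2$. On $\mathbf 1^\perp$, the mean $\mathbb EL$ is the scalar $n/2$. So $|\lambda_i-n/2|\le\sqrt{nr}$ for all $i\ge2$, except with probability $2ne^{-r}$.

By Theorems 4.7 and 4.8, both $\{\lambda_i\}_{i\ge2}$ and $\{\lambda_i+1\}_{i\ge2}$ are therefore well paired with the required probability. Theorem 4.6 applies, and $r\ge n^{1/75}$. ∎

### 4.5 Worst Case: Exponentially Large Collision Classes

The conclusion fails badly on a natural structured family of contexts.

**Proposition 4.9.** *The $2^{n-2}$ connected threshold graphs on $n$ nodes are 1-hop contexts with pairwise different spectral distributions. Their entropies take only $\exp(O(n\log\log n/\log n))$ values. Hence almost every one of them collides with $2^{n-o(n)}$ others.*

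The proof is in Appendix D.

## 5 Conclusion

For almost every graph, and for all of its node contexts, the von Neumann entropy and the number of nodes carry the entire spectral distribution. This gives a rigorous answer, for uniformly random graphs, to the compression question of Qian et al. The cause is arithmetic, and for threshold graphs, whose eigenvalues are integers, the opposite behavior is typical.

## A Proof of Theorem 4.6

Let $\mathbf q$ be Galois-stable, with at most $N=n+r$ atoms and $\mathcal H(\mathbf q)=\mathcal H(\mathbf p)$. Then $T(\mathbf q)=T(\mathbf p)$ by Proposition 4.4. Replace $\Gamma$ by its finite image in the Galois group of the field generated by the atoms. Split both multisets into $\Gamma$-orbits, treating repeated copies as different orbits. Write $p_i,p_i'$ for the normalizations of $\lambda_i,\lambda_i'$. By (P1), these equal $(1+o(1))/N$.

**(i) Character components.** An orbit $\Omega$ *carries* a character $\chi:\Gamma\to\{\pm1\}$ if $\chi$ is trivial on the stabilizer of a point of $\Omega$. The characters carried by $\Omega$ form a group. Its order is the index of their common kernel, and so is at most $|\Omega|$.

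Let $e_\chi=|\Gamma|^{-1}\sum_\gamma\chi(\gamma)\gamma$ and $T_\chi=(e_\chi\otimes1)T$. An orbit that does not carry $\chi$ contributes zero to $T_\chi$. If $\Omega$ carries $\chi$, choose signs $\epsilon:\Omega\to\{\pm1\}$ with $\epsilon(\gamma\mu)=\chi(\gamma)\epsilon(\mu)$. The contribution of $\Omega$ is then
$$T_\chi(\Omega)=\frac1{|\Omega|}\Big(\sum_{\mu\in\Omega}\epsilon(\mu)\mu\Big)\otimes\Big(\sum_{\mu\in\Omega}\epsilon(\mu)\log\mu\Big).\tag{1}$$

The unpaired orbits of $\mathbf p$ carry $O(r)$ characters in total. Let $I$ be the set of indices $i$ for which $\chi_i$ is not among them. Then $|I|\ge n/2-O(r)$, and
$$T_{\chi_i}(\mathbf q)=T_{\chi_i}(\mathbf p)=\tfrac12(p_i-p_i')\otimes\log(p_i/p_i')\ne0\qquad(i\in I).\tag{2}$$

**(ii) Counting orbits.** Suppose that an orbit $\Omega$ of $\mathbf q$ carries $k=k(\Omega)$ of the $\chi_i$. By (P3), the products of at most two of these characters are distinct, so $|\Omega|\ge1+k+\binom k2$. Call $\Omega$ *tight* if $(|\Omega|,k)$ is $(2,1)$ or $(4,2)$. Every other orbit satisfies $|\Omega|-2k\ge|\Omega|/7$. By (2),
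$$n-O(r)\le2|I|\le2\sum_\Omega k(\Omega)\le\sum_\Omega|\Omega|\le n+r .$$
Thus the non-tight orbits have total size $O(r)$, and all but $O(r)$ indices $i\in I$ satisfy:

**(a)** Exactly one orbit $\Omega_i$ of $\mathbf q$ carries $\chi_i$, and it is tight.

Suppose that (a) holds and that $\Omega_i$ has size four, carrying $\chi_i$ and $\chi_j$. By (P3), the product $\chi_i\chi_j$ is nontrivial, differs from every $\chi_l$, and determines $\{i,j\}$. So no pair of $\mathbf p$ carries it, and by (a) no other tight orbit of $\mathbf q$ does. The remaining orbits carry only $O(r)$ characters. After discarding $O(r)$ more indices, we therefore have:

**(b)** If $|\Omega_i|=4$, then $T_{\chi_i\chi_j}(\Omega_i)=0$.

**(iii) Flatness.** By (P1), the numbers being normalized have mean $(1+o(1))n/2$ and variance $O(nr)$. Hence the squares of the atoms of $\mathbf p$ sum to $(1+O(r/n))/n$, and Jensen's inequality gives $\mathcal H(\mathbf p)\ge\log N-O(r/n)$. Pad $\mathbf q$ with zeros to length $N$, and put $\varphi(x)=x\log x-x+1$. Then
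$$\sum_{j=1}^N\varphi(Nq_j)=N\big(\log N-\mathcal H(\mathbf q)\big)=O(r).$$
The function $\varphi$ is nonnegative, and is bounded away from zero outside $[0.99,1.01]$. After discarding $O(r)$ more indices, we have:

**(c)** All atoms of $\Omega_i$ lie in $[0.99/N,\,1.01/N]$.

**(iv) Matching a pair.** Fix $i\in I$ satisfying (a)–(c). For $\chi=\chi_i$ and $\Omega=\Omega_i$, denote the two sums in (1) by $\alpha$ and $\log B$. By (2), we have an equality of nonzero pure tensors over $\mathbb Q$. So there are $a,b\in\mathbb Q$ with
$$\alpha=a(p_i-p_i'),\qquad\log B=b\log(p_i/p_i'),\qquad ab=|\Omega_i|/2.\tag{3}$$

We claim that $(\log B)/\alpha\in[N/1.01,\,N/0.99]$. For $|\Omega_i|=2$, this is the mean value theorem. For $|\Omega_i|=4$, label the atoms $\mu_1,\dots,\mu_4$ so that the signs of $\chi_i$ are $+,-,+,-$ and those of $\chi_j$ are $+,+,-,-$. By (b) and (1), either $\mu_1-\mu_2=\mu_3-\mu_4$ or $\mu_1/\mu_2=\mu_3/\mu_4$. In both cases $\mu_1-\mu_2$ and $\mu_3-\mu_4$ have the same sign, and the claim follows by applying the mean value theorem to each.

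Also, $\log(p_i/p_i')/(p_i-p_i')=(1+o(1))N$. Hence $b/a\in[0.98,1.02]$, and
$$0.98\cdot|\Omega_i|/2\ \le\ b^2\ \le\ 1.02\cdot|\Omega_i|/2.\tag{4}$$

Next, write $b=b'/s$ in lowest terms with $s\ge1$, and choose integers $x,y$ with $xb'+ys=1$. The number $z=B^x(\lambda_i/\lambda_i')^y$ satisfies $z^s=\lambda_i/\lambda_i'$. All its conjugates are positive, because $\mathbf p$ and $\mathbf q$ are Galois-stable. By (P1), every conjugate of $z$ is therefore $1+O(\sqrt{r/n})$. Now
$$\lambda_i'(z-1)^s=\big(\lambda_i^{1/s}-(\lambda_i')^{1/s}\big)^s$$
is a nonzero algebraic integer. If $s\ge3$, all its conjugates have absolute value $O(n(r/n)^{3/2})<1$, which is impossible.

So $b\in\frac12\mathbb Z$. Then (4) forces $|\Omega_i|=2$ and $a=b=\pm1$. By (3), the two atoms of $\Omega_i$, suitably ordered, have the same difference and the same ratio as $p_i,p_i'$. Therefore $\Omega_i=\{p_i,p_i'\}$.

**(v) Removing the exceptions.** All but $O(r)$ members of $\Lambda$ lie in matched pairs. These members are distinct numbers, since the $\chi_i$ are distinct. Suppose that some $\lambda\in\Lambda$ is repeated, or that its normalization is absent from $\mathbf q$. The same is then true of all its conjugates. By (P2), this leaves more than $D$ unmatched members, contradicting $r=o(D)$.

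Thus $\mathbf q$ contains every atom coming from $\Lambda$. If $\mathbf p$ has no other atom, we are done. Otherwise $\mathbf p$ has one more atom $p_*$, and the remaining atoms of $\mathbf q$ satisfy $\sum q_j=p_*$ and $\sum q_j\log q_j=p_*\log p_*$. This forces a single remaining atom, equal to $p_*$. ∎

## B Proof of Theorem 4.7

Bars denote reduction modulo 2, and $\mathbb F=\overline{\mathbb F}_2$. The *degree* of an element of $\mathbb F$ is its degree over $\mathbb F_2$. We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form, $|u|$ for Hamming weight, and $\circ$ for the coordinatewise product.

The map $G\mapsto\bar L$ is a bijection from graphs to symmetric matrices over $\mathbb F_2$ that annihilate $\mathbf 1$. So $\bar L$ is a uniform symmetric bilinear form on $\mathbb F_2^n/\langle\mathbf 1\rangle$. We use three elementary facts.

**(F1)** Consider a uniform symmetric form on an $s$-dimensional $\mathbb F_2$-space. The functionals obtained by pairing with $j$ fixed independent vectors take any prescribed values with probability at most $2^{-js+\binom j2}$.

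**(F2)** Put $Q(x)=\sum_{i<j}x_ix_j$. On $\mathbf 1^\perp$, we have $Q(x+x')=Q(x)+Q(x')+\langle x,x'\rangle$. For $u\in\mathbb F_2^n$ of even weight, $Q(u)=|u|/2\bmod2$, and $\tau_u=I+uu^\top$ is a symmetric involution fixing $\mathbf 1$. For $x\in\mathbb F^n$ orthogonal to $\mathbf 1$,
$$Q(\tau_ux)=Q(x)+(1+Q(u))\langle x,u\rangle^2.$$

**(F3)** Any $x\in\mathbb F^n$ can be written as $\sum_a\xi_ay_a$, with $\xi_a\in\mathbb F$ and $y_a\in\mathbb F_2^n$, where both families are independent over $\mathbb F_2$. Let $Y(x)$ be the span of the $y_a$. For $v\in\mathbb F_2^n$, the value $\langle x,v\rangle$ determines $\langle y,v\rangle$ for all $y\in Y(x)$. If $x$ is a sum of at most four eigenvectors of $\bar L$ with distinct eigenvalues, one of degree $d$, then $\dim Y(x)\ge d/4$.

For the last claim, put $Y=Y(x)$. By Vandermonde, the $\mathbb F$-span of $Y+\bar LY+\bar L^2Y+\bar L^3Y$ contains each of the eigenvectors. It also contains their Frobenius conjugates, and so has dimension at least $d$.

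### B.1 The Spectrum Modulo 2

Call an eigenvalue $\beta\in\mathbb F\setminus\{0\}$ of $\bar L$ *regular* if it has algebraic multiplicity two and its eigenspace is a line on which $Q$ is not identically zero.

**Lemma B.1.** *Except with probability $n^{O(1)}2^{-t^2/4}$, every eigenvalue of $\bar L$ of degree greater than $t^2$ is regular, and the other eigenvalues have total multiplicity at most $3r$.*

*Proof.* Let $V=\mathbf 1^\perp/(\mathbf 1^\perp\cap\langle\mathbf 1\rangle)$. This is a symplectic space over $\mathbb F_2$, of dimension $2m\in\{n-1,n-2\}$. The matrix $\bar L$ induces a uniform self-adjoint operator on $V$, with the same Jordan structure at nonzero eigenvalues.

Every minimal invariant subspace $U\subseteq V$ is totally isotropic. Indeed, identify $U$ with a field $\mathbb F_2[X]/(\pi)$. Self-adjointness makes the form on $U$ equal to $(v,v')\mapsto\ell(vv')$ for a linear functional $\ell$. The form is alternating and every element is a square, so $\ell=0$. Moreover, $V/U^\perp$ is dual to $U$ and also has characteristic polynomial $\pi$. By induction on $U^\perp/U$, the characteristic polynomial on $V$ is a square $g^2$. The same induction shows that each monic $h\mid g$ is the characteristic polynomial of a totally isotropic invariant subspace.

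For a fixed monic $h$ of degree $j$, let $N_h$ count such subspaces. There are at most $2^{2mj-\binom j2}$ ordered bases of totally isotropic $j$-spaces. By (F1),
$$\mathbb EN_h\le\frac{\#\{C\in\mathbb F_2^{j\times j}:\det(XI-C)=h\}}{|GL_j(\mathbb F_2)|}
=2^{-j}\prod_{\pi^e\|h}\ \prod_{i=1}^e(1-2^{-i\deg\pi})^{-1}\le n^{O(1)}2^{-j}.\tag{5}$$
The equality is Reiner's formula [18]. The last step uses $\sum_{\deg\pi\le n}2^{-\deg\pi}=O(\log n)$, where $\pi$ ranges over monic irreducibles.

Let $\pi$ have degree $d>t^2$. By (5), $\Pr(\pi^2\mid g)\le n^{O(1)}2^{-2d}$. If a root of $\pi$ has geometric multiplicity at least two, then $N_\pi\ge2^d+1$, which also has probability at most $n^{O(1)}2^{-2d}$. Summing over $\pi$ excludes both events, except with probability $n^{O(1)}2^{-t^2}$.

Put $z=1+t^{-2}$, so that $z^r\ge2^{t^2}$. By (5), the probability that the irreducible factors of $g$ of degree at most $t^2$ have total degree at least $r$, counted with multiplicity, is at most
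$$n^{O(1)}z^{-r}\prod_{\deg\pi\le t^2}\big(1-(z/2)^{\deg\pi}\big)^{-1}\le n^{O(1)}2^{-t^2}.$$

It remains to check the condition on $Q$. Choose $u$ independently and uniformly among vectors of weight divisible by 4. These make up at least a fifth of $\mathbb F_2^n$. The matrix $\tau_u\bar L\tau_u$ has the same law as $\bar L$. An eigenvector $x$ whose eigenvalue has degree greater than $t^2$ becomes $\tau_ux$, and $Q(\tau_ux)=Q(x)+\langle x,u\rangle^2$. By (F3), this vanishes with probability at most $5\cdot2^{-t^2/4}$. A union bound over at most $n$ eigenlines finishes the proof. ∎

### B.2 The Discriminant of a Pair Modulo 4

Let $K$ be the maximal unramified extension of $\mathbb Q_2$. Its ring of integers $\mathcal R$ is Henselian, with uniformizer 2 and residue field $\mathbb F$. Every unit $\Delta\in\mathcal R^\times$ satisfies $\Delta\equiv c^2(1+2\kappa)\pmod4$ for some unit $c$ and a unique $\kappa=\kappa(\Delta)\in\mathbb F$. The map $\kappa:\mathcal R^\times\to(\mathbb F,+)$ is a homomorphism that vanishes on squares.

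**Lemma B.2.** *Let $A$ be a symmetric matrix over $\mathbb Z_2$ with $A\mathbf 1=0$, and let $\beta$ be regular for $\bar A$. The two eigenvalues of $A$ reducing to $\beta$ are $s\pm\sqrt{\Delta_\beta}$, with $s\in\mathcal R$ and $\Delta_\beta\in\mathcal R^\times$.*

*Put $\kappa_\beta(A)=\kappa(\Delta_\beta)$, and let $x_\beta$ be the unique $\beta$-eigenvector with $Q(x_\beta)^2\bar\Delta_\beta=1$. Let $E$ be symmetric over $\mathbb Z_2$ with $E\mathbf 1=0$, and let $\eta\in\mathbb F_2^n$ be the diagonal of $\bar E$. Then*
$$\kappa_\beta(A+2E)=\kappa_\beta(A)+\langle x_\beta,\eta\rangle^2.$$

*Proof.* By Hensel's lemma, the characteristic polynomial factors as $\psi\omega$ over $\mathcal R$, with $\bar\psi=(X-\beta)^2$ coprime to $\bar\omega$. This gives an orthogonal decomposition $\mathcal R^n=\ker\psi(A)\oplus\ker\omega(A)$, with $\mathbf 1$ in the second summand.

The first summand is therefore unimodular of rank two and orthogonal to $\mathbf 1$. On it, $\langle v,v\rangle=-2Q(v)$. The reduction of $Q$ is a nondegenerate binary form over $\mathbb F$, and its two isotropic lines lift by Hensel's lemma. We obtain a basis $e,f$ with $\langle e,e\rangle=\langle f,f\rangle=0$ and $\langle e,f\rangle=1$.

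Put $y=e^\top Ae$, $z=f^\top Af$ and $s=e^\top Af$. Then $Ae=se+yf$ and $Af=ze+sf$, so $\psi=(X-s)^2-yz$. Since the eigenspace modulo 2 is a line, it is spanned by $\sqrt{\bar z}\,\bar e+\sqrt{\bar y}\,\bar f$. The value of $Q$ at this vector is $\sqrt{\bar y\bar z}$. Thus $\Delta_\beta=yz$ is a unit, and
$$x_\beta=\bar e/\sqrt{\bar y}+\bar f/\sqrt{\bar z}.$$

In the same decomposition, the off-diagonal blocks of $A+2E$ are divisible by 2. So, modulo 4, its characteristic polynomial is the product of those of its diagonal blocks. By uniqueness of Hensel lifting, its factor at $\beta$ is congruent to $(X-s')^2-y'z'$ modulo 4, where $s',y',z'$ are defined from $A+2E$. Completing the square shows that the new $\Delta_\beta$ is congruent to $y'z'$ modulo 4.

Since $E$ is symmetric, $y'\equiv y+2\sum_i\eta_ie_i^2$ and $z'\equiv z+2\sum_i\eta_if_i^2\pmod4$. Hence $\kappa$ increases by
$$\sum_i\eta_i\big(\bar e_i^2/\bar y+\bar f_i^2/\bar z\big)=\langle x_\beta,\eta\rangle^2.\qquad∎$$

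### B.3 A Switching That Preserves the Spectrum Modulo 2

Call $u\in\mathbb F_2^n$ *admissible* for $L$ if $|u|\equiv2\pmod4$ and $u^\top\bar Lu=0$. In that case, let $L_u$ be the graph Laplacian whose reduction is $\tau_u\bar L\tau_u$. For fixed $u$, the map $L\mapsto L_u$ is an involution on the graphs for which $u$ is admissible. By (F2), it preserves the set of regular eigenvalues.

For every $L$, at least a ninth of all vectors are admissible. Indeed, $u^\top\bar Lu$ is linear in $u$. So the admissible vectors are the solutions of $Q(u)=1$ in a subspace of codimension at most two, on which the polar form of $Q$ has rank at least $n-4$.

Put $M=\bar L^2+\bar L$.

**Lemma B.3.** *If $u$ is admissible, there is $\theta\in\mathbb F_2$ such that, for every regular $\beta$,*
$$\kappa_\beta(L_u)=\kappa_\beta(L)+\langle x_\beta,\ u\circ Mu+\theta u\rangle^2,$$
*where $x_\beta$ is the normalized eigenvector for $L$.*

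*Proof.* Lift $u$ to $\tilde u\in\{0,\pm1\}^n$ with coordinate sum zero. The number $c=2/|u|$ is a 2-adic unit. The reflection $R=I-c\tilde u\tilde u^\top$ fixes $\mathbf 1$ and reduces to $\tau_u$. Thus $A=RLR$ has the same values $\kappa_\beta$ as $L$, has normalized eigenvectors $\tau_ux_\beta$, and is congruent to $L_u$ modulo 2. We compare the diagonals of $A$ and $L_u$ modulo 4.

Put $w=\bar Lu$. Since $\tilde u^\top L\tilde u$ is even,
$$(A_{ii}-L_{ii})/2\equiv u_iw_i+\theta_1u_i\pmod2,$$
where $\theta_1$ does not depend on $i$.

Passing from $L$ to $L_u$ toggles the edges indicated by $Z=uw^\top+wu^\top$. This matrix has zero diagonal and rows $Z_i=u_iw+w_iu$. The degree of node $i$ changes by $|Z_i|$ minus twice the number of deleted edges at $i$. Both $u$ and $w$ have even weight, $Q(u)=1$, and $\langle u,w\rangle=0$. Therefore, modulo 2,
$$\frac{(L_u)_{ii}-L_{ii}}2\equiv Q(Z_i)+(\bar LZ_i)_i=\big(u_iQ(w)+w_i\big)+\big(u_i(\bar L^2u)_i+w_i\big).$$

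Subtracting, the diagonal of $(L_u-A)/2$ reduces to $\eta=u\circ Mu+\theta_2u$ for some $\theta_2\in\mathbb F_2$. Now apply Lemma B.2, using $\langle\tau_ux_\beta,\eta\rangle=\langle x_\beta,\eta+\langle u,\eta\rangle u\rangle$. ∎

**Lemma B.4.** *Except with probability $e^{-\Omega(n)}$, every set $S\subseteq\{1,\dots,n\}$ with $t\le|S|\le n-t$ satisfies $\operatorname{rank}M[S,S^c]\ge t-1$.*

*Proof.* Since $M$ is symmetric, we may assume $|S|\le n/2$. If the bound fails, there are independent vectors $v,v'$, supported on $t$ elements of $S$, such that $Mv$ and $Mv'$ both vanish on $S^c$. They then have at least $n/2$ common zeros.

Fix independent $v,v'$ of weight at most $t$, and put $a=\bar Lv$ and $a'=\bar Lv'$. By (F1), the vectors $\mathbf 1,v,v',a,a'$ are dependent with probability $O(2^{-n})$. For each other value of $(a,a')$, apply (F1) to the four vectors $v,v',a,a'$. Summing over $(a,a')$ shows that, outside the dependent case, $(Mv,Mv')$ takes each value with probability $O(4^{-n})$.

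By Hoeffding's inequality, at most $4^ne^{-n/8}$ pairs of vectors have $n/2$ or more common zeros. A union bound over at most $(n+1)^{2t}$ pairs $(v,v')$ completes the proof. ∎

### B.4 Independence of the Characters

Let $\mathcal B$ be the set of Laplacians for which $\sum_{\beta\in J}\kappa_\beta=0$ for some set $J$ of one to four regular eigenvalues of degree greater than $t^2$.

Fix $L$ satisfying the conclusion of Lemma B.4, and let $u$ be uniform in $\mathbb F_2^n$. Fix any set $J$ of one to four such eigenvalues. Put $x=\sum_{\beta\in J}x_\beta$ and $Y=Y(x)$, so that $\dim Y\ge t^2/4$ by (F3). Suppose that $u$ is admissible and $\sum_J\kappa_\beta(L_u)=0$. By Lemma B.3, for one of the two values of $\theta$,
$$\langle x,\ u\circ Mu+\theta u\rangle=\Big(\sum_{\beta\in J}\kappa_\beta(L)\Big)^{1/2}.$$
By (F3) and Fourier inversion, for fixed $\theta$ this equation has probability at most
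$$\frac1{|Y|}\sum_{y\in Y}\Big|\mathbb E_u(-1)^{\langle y,\ u\circ Mu+\theta u\rangle}\Big|.\tag{6}$$

The exponent is a quadratic form in $u$ with polar matrix $\big((y_i+y_j)M_{ij}\big)_{i,j}$. This matrix has rank $2\operatorname{rank}M[S,S^c]$, where $S$ is the support of $y$. A quadratic form over $\mathbb F_2$ with polar rank $2\rho$ has bias at most $2^{-\rho}$ [13, Chapter 6]. So each term with $t\le|y|\le n-t$ is at most $2^{1-t}$. There are at most $2n^t$ other terms. Hence (6) is at most
$$2^{1-t}+2n^t2^{-t^2/4}=O(2^{-t}).$$

Now let $L$ be random, and sum over $J$ and $\theta$. Since switching is an involution,
$$\tfrac19\Pr(L\in\mathcal B)\le\Pr(u\text{ admissible},\ L\in\mathcal B)=\Pr(u\text{ admissible},\ L_u\in\mathcal B)\le e^{-\Omega(n)}+O(n^42^{-t}).$$

Finally, fix an embedding $\overline{\mathbb Q}\subset\overline{\mathbb Q}_2$, and let $\Gamma$ be the image of $\mathrm{Gal}(\overline{\mathbb Q}_2/K)$ in $\mathrm{Gal}$. Suppose that the conclusion of Lemma B.1 holds and $L\notin\mathcal B$. All but at most $3r$ eigenvalues then lie in pairs $s\pm\sqrt{\Delta_\beta}$, where $\beta$ has degree greater than $t^2$. The group $\Gamma$ acts on such a pair through $\chi_\beta(\gamma)=\gamma(\sqrt{\Delta_\beta})/\sqrt{\Delta_\beta}$. If $\prod_{\beta\in J}\chi_\beta$ were trivial with $1\le|J|\le4$, then $\prod_J\Delta_\beta$ would be a square in $\mathcal R^\times$, giving $\sum_J\kappa_\beta=0$. This contradicts $L\notin\mathcal B$, and proves (P3). ∎

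## C Proof of Theorem 4.8

**Lemma C.1.** *Let $\ell$ be a prime with $n<\ell\le\exp(n^{1/14})$, and let $\alpha\in\mathbb F_\ell$. The probability that $\alpha$ is an eigenvalue of $L$ on $\mathbf 1^\perp\subset\mathbb F_\ell^n$ is at most $3/\ell$.*

*Proof.* For $v,w\in\mathbb F_\ell^n$, put $z_i=(v_i,w_i)$ and $F(a,b)=ab$, and define
$$W(v,w)=\prod_{i<j}\big|\cos\big(\pi F(z_i-z_j)/\ell\big)\big|.$$
Since $w^\top Lv$ is the sum of $F(z_i-z_j)$ over the edges $ij$, this is the modulus of $\mathbb E\exp(2\pi\mathrm i\,w^\top Lv/\ell)$. It is unchanged by adding constant vectors to $v$ or $w$. As $\ell\nmid n$, Fourier inversion on $\mathbf 1^\perp$ gives
$$\mathbb E\,\#\{v\in\mathbf 1^\perp:Lv=\alpha v\}\le\ell^{-(n+1)}\sum_{v,w\in\mathbb F_\ell^n}W(v,w).$$
An eigenvalue gives at least $\ell$ solutions. It therefore suffices to show that $\sum W\le3\ell^{n+1}$. Put $h=\log\ell$, and split the pairs $(v,w)$ into three classes.

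**(i) One of $v,w$ is constant outside at most $n/h^2$ coordinates.** Pairs with a constant member contribute at most $2\ell^{n+1}$. There are $e^{o(n)}$ nonconstant vectors $w$ of this kind. For each, fix an index $i$ where $w$ differs from its majority value. Keep only the factors $ij$ for which $w_j$ is the majority value. Averaging such a factor over $v_j$ gives at most $2^{-1/2}$. So these $w$ contribute at most $\ell^n2^{-n/2}e^{o(n)}=o(\ell^n)$. The same holds with $v$ and $w$ exchanged.

**(ii) $W(v,w)\le\ell^{-2n}$.** These pairs contribute at most 1.

**(iii) All other pairs.** We show that there are $o(\ell^n)$ of them. Write $\|\cdot\|$ for the distance to the nearest integer. Say that $i$ and $j$ *conflict* if $\|F(z_i-z_j)/\ell\|>h^{-3}$. Since $|\cos\pi x|\le e^{-2\|x\|^2}$, there are at most $nh^7$ conflicts. Call an index *light* if it is in at most $h^{10}$ conflicts. All but at most $2n/h^3$ indices are light.

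Choose a maximal sequence $i_0,\dots,i_d$ of pairwise non-conflicting light indices such that the vectors $y_a=z_{i_a}-z_{i_0}$, for $1\le a\le d$, have distinct subset sums. Then $2^d\le\ell^2$, so $d\le3h$. Let
$$P=\Big\{\sum_a\epsilon_ay_a:\ \epsilon_a\in\{0,\pm1\}\Big\}.$$
By maximality, $z_j\in z_{i_0}+P$ for all but at most $2n/h^3+(3h+1)h^{10}\le n/h^2$ indices $j$. As we are outside class (i), $P$ is not contained in a coordinate axis.

We claim that $|P|\le\ell/2$. The form $B(z,z')=F(z)+F(z')-F(z-z')$ is bilinear and nondegenerate, and $\|B(y_a,y_b)/\ell\|\le3h^{-3}$ for all $a,b$. Let $P'$ be the 40-fold sumset of $P$. On $P'\times P'$, we have $\|B/\ell\|=O(1/h)\le1/6$. Cauchy–Schwarz and Parseval give
$$\tfrac12|P'|^2\le\Big|\sum_{z,z'\in P'}e^{2\pi\mathrm iB(z,z')/\ell}\Big|\le\ell|P'|,$$
so $|P'|\le2\ell$.

The span of $P$ contains a line other than the axes, on which $B$ takes every value. Thus $P'$ is not the whole span. The Cayley graph generated by $P$ therefore contains a geodesic $0=g_0,g_1,\dots,g_{41}$. The 14 sets $g_{3a}+P$, for $0\le a\le13$, are disjoint and lie in $P'$. This proves the claim.

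There are $e^{O(h^2)}$ choices for $z_{i_0},y_1,\dots,y_d$, and $e^{O(n/h)}$ choices for the exceptional indices and their values. Class (iii) thus has at most $e^{o(n)}(\ell/2)^n=o(\ell^n)$ members. Adding the three classes proves the lemma. ∎

**Lemma C.2.** *Let $Y=n^{3D^2}$. Every monic $f\in\mathbb Z[x]$ of degree $1\le d\le D$ with all roots in $[0,n]$ has a root modulo some prime in $(Y,(2Y^2)^D]$.*

*Proof.* Put $X=Y^2$. For integers $1\le x\le X$, we have $x^d\le|f(-x)|\le(2X)^d$. It suffices to show that one of these values has a prime factor greater than $Y$. Suppose not.

For each prime $\ell\le Y$, extend the valuation $\nu_\ell$ to $\overline{\mathbb Q}$. For each root $\alpha$ of $f$, discard an integer $x_0\in[1,X]$ maximizing $\nu_\ell(x_0+\alpha)$. Every other $x$ satisfies $\nu_\ell(x+\alpha)\le\nu_\ell(x-x_0)$, and these bounds sum to at most $X/(\ell-1)$. At most $dY$ integers are discarded in total. Summing $\log|f(-x)|$ over the rest and using Mertens' estimate gives
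$$d\big(\log X!-dY\log X\big)\le dX\sum_{\ell\le Y}\frac{\log\ell}{\ell-1}=dX(\log Y+O(1)).$$
The left side is $dX(2\log Y-O(1))$, a contradiction. ∎

*Proof of Theorem 4.8.* If (P2) fails, then $\det(xI-L)/x$ has a factor $f$ as in Lemma C.2. The coefficients of such an $f$ are at most $(n+1)^D$ in absolute value, so there are at most $n^{2D^2}$ candidates.

For each candidate, fix a prime $\ell$ and a root $\alpha\in\mathbb F_\ell$ given by Lemma C.2. Then $\log\ell=O(D^3\log n)\le n^{1/14}$. Modulo $\ell$, the polynomial $\det(xI-L)/x$ is the characteristic polynomial of $L$ on $\mathbf 1^\perp$. By Lemma C.1, $f$ is a factor with probability at most $3/Y$. A union bound gives $3n^{-D^2}$. ∎

## D Proof of Proposition 4.9

A connected threshold graph is built from one node by repeatedly adding an isolated or a dominating node, ending with a dominating one. It is the 1-hop context of its last node. The $2^{n-2}$ such graphs have different degree sequences. By Merris [14], the nonzero Laplacian eigenvalues form the conjugate partition of the degree sequence. So the spectra are distinct and integral, with largest eigenvalue $n$. The largest atom of $\mathbf p(G)$ then determines $\operatorname{tr}L$, so the spectral distributions are also distinct.

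The entropy is determined by $\operatorname{tr}L\le n^2$ together with
$$\sum_\lambda\lambda\log\lambda=\sum_{\ell\le n}b_\ell\,\ell\log\ell,\qquad b_\ell=\sum_\lambda\nu_\ell(\lambda)\,\lambda/\ell\in\{0,\dots,n^3\},$$
where $\ell$ ranges over primes and $\lambda$ over nonzero eigenvalues.

Put $y=n/\log^2n$. The $b_\ell$ with $\ell\le y$ have $\exp(O(y))$ possible joint values. Each $\lambda$ has at most one prime factor above $y$, counted with multiplicity, so $\sum_{\ell>y}b_\ell\le n\log^2n$. There are $\Pi=O(n/\log n)$ primes up to $n$. The remaining $b_\ell$ therefore have at most
$$\binom{\lfloor n\log^2n\rfloor+\Pi}{\Pi}=\exp\big(O(n\log\log n/\log n)\big)$$
possible joint values. This bounds the number of entropies. Finally, the entropy classes whose size is below $1/n$ times the average contain at most a $1/n$ fraction of the graphs, which gives the last claim. ∎

## E Limitation and Future Work

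The results are asymptotic and concern exact equality of entropies. They give neither a finite-precision guarantee nor an efficient decoder, and the exponents are not optimized. The proof uses exact uniformity modulo 2, so other edge densities and random regular graphs need further ideas. It also remains open whether the size restriction on the competing graph can be removed. Finally, we recover the spectrum and not the isomorphism class. By Corollary 4.3, the remaining step is exactly the conjecture that almost all graphs are determined by their Laplacian spectrum.
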